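\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\MSA}{\operatorname{MSA}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Contractivity of the Method of Successive Approximations with Nonlinear and Controlled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Method of Successive Approximations (MSA) searches for an optimal control by repeatedly solving the state and adjoint equations and minimizing a Hamiltonian. Taoufik and Missaoui proved that it is a contraction for a strongly dissipative drift or a short horizon, provided that the diffusion coefficient is affine in the state and independent of the control. We lift both restrictions. As in their work, the action space is compact, the cost gradients are bounded, the first derivatives of the data are Lipschitz, and the minimizer of the Hamiltonian is unique and satisfies a Lipschitz condition. For an uncontrolled diffusion, which may be nonlinear and unbounded, we obtain an explicit contraction constant that reduces to theirs in the affine case. For a bounded controlled diffusion and data with Lipschitz second derivatives, we consider the undamped MSA built on Peng's maximum principle. It contracts in a time-averaged norm with factor $O(\sqrt\tau)$ as $\tau\to0$, where $\tau$ is the smaller of the horizon and the relaxation time of the state. In both cases the iterates converge geometrically, from any initial guess, to the unique optimal control, whose existence is proved. Examples show that the order $\sqrt\tau$ is sharp, and that neither the second adjoint process nor the bound on a controlled diffusion can be omitted.
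\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ew} stochastic control problems can be solved in closed form. Among the numerical methods available, MSA is the one closest to the maximum principle: it treats the optimality condition as a fixed-point equation and iterates it, with no step size or penalty to tune. It has also been used to train neural networks \cite{LCTE}. The iteration may diverge, so one wants conditions under which it contracts.

Smith and Bullo \cite{SB} found such conditions for deterministic systems. Taoufik and Missaoui \cite{TM} carried them over to diffusions with a one-sided Lipschitz drift. They showed that MSA contracts when the mean-square dissipation rate $\mu>0$ is large or the horizon $T$ is small. Their diffusion coefficient $\sigma$ must be affine in the state and may not depend on the control.

More general diffusions have been handled by changing the update. Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS} penalize the Hamiltonian and allow a controlled $\sigma$ that is affine in the state. Ji and Xu \cite{JX1} remove affinity from the penalized scheme with BMO estimates. In \cite{JX2} they minimize Peng's second-order Hamiltonian \cite{Peng} but update the control only on a short interval. The residual in the maximum principle then tends to zero, and for a class of linear-quadratic problems the cost error after $j$ steps is $O(j^{-1/2})$. Ji and Liu \cite{JL} combine the same Hamiltonian with an adaptive step size, and obtain cost descent with vanishing increments and residuals. For a proximal gradient method on feedback controls, Reisinger, Stockinger and Zhang \cite{RSZ} prove linear convergence to a stationary point under smallness conditions, with $\sigma$ bounded and uncontrolled. Finally, the classical contraction argument for forward-backward equations covers a controlled diffusion only under an additional small-gain condition, which a short horizon does not remove \cite[Theorem 8.2.1]{Zhang}.

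This paper extends the contraction theorem of \cite{TM} while keeping the full, unpenalized update. We retain the hypotheses of \cite{TM} on the costs and a Lipschitz hypothesis on the minimizer of the Hamiltonian, and we allow $\mu$ to have either sign. Put $\tau=\min(T,1/\mu)$ if $\mu>0$ and $\tau=T$ otherwise. We prove the following.
\begin{enumerate}
\item If $\sigma$ is uncontrolled, it suffices that $\sigma$ and $D_x\sigma$ be Lipschitz. The curvature of $\sigma$ adds one explicit term of order $\tau^{3/2}$ to the constant of \cite{TM}, which is of order $\tau$ (Theorem \ref{th:lip}).
\item If $\sigma$ is controlled and bounded, and the data have Lipschitz second derivatives in the state, then MSA with Peng's Hamiltonian has Lipschitz constant $O(\sqrt\tau)$ for small $\tau$, in a time-averaged norm. Hence it contracts for large $\mu$ uniformly in $T$, and for small $T$, with no small-gain condition (Theorems \ref{th:lip} and \ref{th:contr}).
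\item When these constants are less than one, an optimal control exists, it is unique, and MSA converges to it geometrically (Theorem \ref{th:conv}).
\end{enumerate}
We use neither ellipticity nor convexity in the state. To our knowledge, the second result is the first contraction theorem for MSA with Peng's Hamiltonian. It rests on a cancellation. The martingale integrand $Z$ of the first adjoint responds at order one to a change of control, but the Hamiltonian sees only a combination of $Z$ and the second adjoint, and this combination responds at order $\sqrt\tau$ (Theorem \ref{th:stabC}). Section \ref{sec:sharp} shows in which respects the result cannot be improved.

\section{Preliminaries}

\subsection{Notations}
We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean (Frobenius) norm and scalar product of vectors and arrays, and $z^i$ for the $i$th column of a matrix $z$. We set $\mu^-=\max(-\mu,0)$.

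Let $W$ be a $d$-dimensional Brownian motion, $(\mathcal F_t)_{t\le T}$ its augmented filtration, and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. All processes are progressively measurable. The space $\mathcal S^2$ consists of the continuous processes with $\E\sup_t|U_t|^2<\infty$, and $\mathbb H^2$ of the processes with $\E\int_0^T|u_t|^2dt<\infty$.

Given $\tau\in(0,T]$, a \emph{window} is a closed interval $I\subset[0,T]$ of length at most $\tau$. With $I$ ranging over windows, we define
\begin{align*}
\|u\|_{\cA}&=\operatorname*{ess\,sup}_{t}\|u_t\|_{L^2}, &
\|u\|_\tau^2&=\sup_I\E\int_I|u_t|^2dt,\\
[u]^2&=\sup_I\E\sup_{t\in I}|u_t|^2, &
\|u\|_*^2&=\sup_t\Big\|\E_t\int_t^{(t+\tau)\wedge T}|u_s|^2ds\Big\|_{L^\infty}.
\end{align*}
The first norm is that of \cite{TM}, and $\tau^{-1/2}\|\cdot\|_\tau$ is its time-averaged version. For fixed $T$ and $\tau$, the norm $\|\cdot\|_\tau$ is equivalent to that of $\mathbb H^2$. Clearly $\|u\|_\tau\le\sqrt\tau\,[u]$.

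\subsection{Some tools}

\begin{theorem}[{\cite[Theorem 4.2]{BDHPS}}]\label{th:bsde}
Let $f(t,y,z)$ be a progressively measurable driver that is continuous in $y$, uniformly one-sided Lipschitz in $y$ and uniformly Lipschitz in $z$. Suppose that the terminal value and $\int_0^T|f(t,0,0)|dt$ are in $L^2$, and that $\E\int_0^T\sup_{|y|\le r}|f(t,y,0)-f(t,0,0)|dt<\infty$ for every $r$. Then $dU=-f(t,U,V)dt+VdW$ has a unique solution in $\mathcal S^2\times\mathbb H^2$ with that terminal value.
\end{theorem}

\begin{lemma}[Gronwall inequality]\label{le:gron}
Let $f,g\ge0$, with $f^2$ absolutely continuous and $g$ integrable. If $(f^2)'\le-2\mu f^2+2fg$ a.e., then $f(t)\le e^{-\mu t}f(0)+\int_0^te^{-\mu(t-s)}g(s)ds$.
\end{lemma}
\begin{proof}
The derivative of $(e^{2\mu t}f^2+\varepsilon)^{1/2}$ is at most $e^{\mu t}g$. Integrate and let $\varepsilon\to0$.
\end{proof}

The next lemma is a standard BMO inequality (see \cite{DT}), restricted to a window.

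\begin{lemma}[Product estimate]\label{le:prod}
If $U\in\mathcal S^2$ and $\theta\ge0$, then $\|\theta U\|_\tau\le\|\theta\|_*[U]$.
\end{lemma}
\begin{proof}
Let $t_0<\dots<t_N$ be a partition of a window. Put $G_l=\sup_{t_0\le s\le t_l}|U_s|^2$ and $G_{-1}=0$. Summation by parts gives
\[
\E\sum_{l<N}G_l\int_{t_l}^{t_{l+1}}\theta^2ds=\E\sum_{l<N}(G_l-G_{l-1})\,\E_{t_l}\int_{t_l}^{t_N}\theta^2ds\le\|\theta\|_*^2[U]^2.
\]
Refine the partition and apply Fatou's lemma.
\end{proof}

Let $\lambda$ be a number such that either $\lambda=1/\tau$, or $\tau=T$ and $\lambda=-1/\tau$. In both cases $e^{-\lambda r}\le e$ on $[0,T]$ and $e^{-\lambda r}\ge1/e$ on $[0,\tau]$. Moreover, for $F\ge0$ and $t\in[0,T]$,
\begin{equation}\label{kernel}
\int_0^Te^{-\lambda|s-t|}F(s)ds\le4\sup_I\int_IF(s)ds.
\end{equation}

\begin{lemma}[Backward estimate]\label{le:back}
Let $(U,V)\in\mathcal S^2\times\mathbb H^2$ satisfy $dU=-f\,dt+\sum_iV^idW^i$, where
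\[
2\ip{U}{f}\le-\lambda|U|^2+\tfrac12|V|^2+2|U|\theta g
\]
for some processes $\theta,g\ge0$. Then, with an absolute constant $C$,
\[
[U]+\|V\|_\tau\le C\big(\|U_T\|_{L^2}+\|\theta\|_*\|g\|_\tau\big).
\]
\end{lemma}
\begin{proof}
Let $\rho=\sup_I\E\int_I|U|\theta g\,ds$. Lemma \ref{le:prod} gives $\rho\le[U]\|\theta\|_*\|g\|_\tau$. It\^o's formula for $e^{-\lambda(s-t)}|U_s|^2$ and \eqref{kernel} yield
\[
\E|U_t|^2+\tfrac12\E\int_t^Te^{-\lambda(s-t)}|V_s|^2ds\le e\,\E|U_T|^2+8\rho.
\]
Hence $\sup_t\E|U_t|^2+\|V\|_\tau^2\le C(\E|U_T|^2+\rho)$. For $t$ in a window $I=[t_1,t_2]$,
\[
|U_t|^2\le|U_{t_2}|^2+\int_I\big(\tau^{-1}|U|^2+2|U|\theta g\big)ds-2\sum_i\int_t^{t_2}\ip{U}{V^i}dW^i.
\]
The Burkholder--Davis--Gundy (BDG) inequality gives $[U]^2\le C(\E|U_T|^2+\rho+[U]\|V\|_\tau)$. Insert the bounds on $\|V\|_\tau$ and $\rho$, and absorb $[U]$ by Young's inequality.
\end{proof}

\subsection{Stochastic optimal control problem}
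Let $A\subset\R^k$ be nonempty and compact. Let $\cA$ be the set of $A$-valued processes, identified when they agree $dt\otimes d\mathbb P$-a.e. We minimize over $\cA$ the cost
\[
J(\alpha)=\E\Big[\int_0^T\varphi(t,X_t,\alpha_t)dt+\psi(X_T)\Big],
\]
where
\begin{equation}\label{state}
dX_t=b(t,X_t,\alpha_t)dt+\sigma(t,X_t,\alpha_t)dW_t,\qquad X_0=x_0\in\R^n.
\end{equation}
The functions $b,\sigma,\varphi,\psi$ are continuous, and differentiable in $x$. Put
\[
H(t,x,y,z,a)=\ip{y}{b(t,x,a)}+\ip{z}{\sigma(t,x,a)}+\varphi(t,x,a),
\]
and write $B_t=D_xb(t,X_t,\alpha_t)$ and $S^i_t=D_x\sigma^i(t,X_t,\alpha_t)$. The first and second adjoint equations are
\begin{align}
dY_t&=-D_xH(t,X_t,Y_t,Z_t,\alpha_t)dt+Z_tdW_t,&Y_T&=D_x\psi(X_T),\label{adj1}\\
dP_t&=-\big[\mathcal L_t(P_t,Q_t)+D_x^2H(t,X_t,Y_t,Z_t,\alpha_t)\big]dt+\sum_iQ_t^idW_t^i,&P_T&=D_x^2\psi(X_T),\label{adj2}
\end{align}
where $P$ and the $Q^i$ are symmetric matrices and
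\[
\mathcal L_t(p,q)=B_t^\top p+pB_t+\sum_i\big(S_t^{i\top}pS_t^i+S_t^{i\top}q^i+q^iS_t^i\big).
\]
Peng's Hamiltonian along $\alpha$ is
\begin{equation}\label{peng}
\mathcal H_t^\alpha(a)=H(t,X_t,Y_t,Z_t,a)+\tfrac12\Tr\big(\Sigma_t(a)^\top P_t\Sigma_t(a)\big),\qquad
\Sigma_t(a)=\sigma(t,X_t,a)-\sigma(t,X_t,\alpha_t).
\end{equation}
A control satisfies the \emph{stochastic maximum principle} (SMP) of \cite{Peng} if $\alpha_t$ minimizes $\mathcal H^\alpha_t$ almost everywhere.

\subsection{The method of successive approximations (MSA)}
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{MSA.} Choose $\alpha^0\in\cA$ and set $\alpha^{j+1}=\MSA(\alpha^j)$, where $\MSA(\alpha)$ is computed in three steps.
\begin{enumerate}
\item Solve \eqref{state} with the control $\alpha$.
\item Solve \eqref{adj1} and, if $\sigma$ depends on the control, \eqref{adj2}.
\item Set $\MSA(\alpha)_t=\arg\min_{a\in A}\mathcal H_t^\alpha(a)$.
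\end{enumerate}
\end{minipage}}

\medskip
The fixed points are the controls that satisfy the SMP. If $\sigma$ does not depend on the control, then $\Sigma_t=0$ and this is the algorithm of \cite{TM}.

When two controls $\alpha,\bar\alpha$ are compared, bars mark the processes associated with $\bar\alpha$, and $\delta$ means barred minus unbarred. For example, $\delta\sigma_t=\sigma(t,\bar X_t,\bar\alpha_t)-\sigma(t,X_t,\alpha_t)$. We abbreviate $\xi=\delta X$.

\section{Stability of the state process}

\begin{assumption}\label{as:state}
Uniformly in the remaining variables:
\begin{enumerate}
\item $\ip{x-\bar x}{b(t,x,a)-b(t,\bar x,a)}\le c|x-\bar x|^2$ for some $c\in\R$;
\item $b$ and $\sigma$ are Lipschitz in $a$, with constants $L_b^\alpha$ and $L_\sigma^\alpha$;
\item $\sigma$ is Lipschitz in $x$, with constant $L_\sigma^x$.
\end{enumerate}
\end{assumption}

Equation \eqref{state} then has a unique solution \cite[Theorem 3.1.1]{PR}. By the It\^o, BDG and Gronwall inequalities, each moment of $\sup_t|X_t|$ is bounded uniformly in $\alpha$. We set
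\[
\mu=-c-\tfrac12(L_\sigma^x)^2\in\R,\qquad m=\int_0^Te^{-\mu s}ds,\qquad
(\tau,\lambda)=\begin{cases}(1/\mu,\ \mu)&\text{if }\mu T>1,\\ (T,\ -1/T)&\text{if }\mu T\le1.\end{cases}
\]
The number $m$ is called $M_{\mu,T}$ in \cite{TM}.

\emph{Convention on constants.} Let $K\ge1$ be an upper bound for $-\mu$, $n$, $d$, $\operatorname{diam}A$, and all constants other than $c$ in the assumptions in force. The letter $C$ denotes constants that depend only on $K$. ``For small $\tau$'' means for $\tau\le\tau_0$, where $\tau_0\in(0,1]$ depends only on $K$. Thus $C$ and $\tau_0$ are independent of $T$, of $x_0$, of the controls, and of $\mu\in[-K,\infty)$.

Since $c\le-\mu\le K$, checking the two cases in the definition of $\tau$ gives
\begin{equation}\label{absorb}
cT\le K\tau,\qquad\text{and}\qquad \max(2c,4c)+C\le-\lambda\quad\text{whenever }\tau\le1/(4K+C).
\end{equation}
For two controls we also put
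\[
\Delta=\sup_t\max\Big\{\int_0^te^{-\mu(t-s)}\|\delta\alpha_s\|_{L^2}ds,\ \int_t^Te^{-\mu(s-t)}\|\delta\alpha_s\|_{L^2}ds\Big\},
\]
so that
\begin{equation}\label{Delta}
\Delta\le m\|\delta\alpha\|_{\cA}\qquad\text{and}\qquad\Delta\le e^{\mu^-T}\sqrt T\,\|\delta\alpha\|_{\mathbb H^2}.
\end{equation}

\begin{theorem}\label{th:state}
Let Assumption \ref{as:state} hold.
\begin{enumerate}
\item If $\sigma$ does not depend on $a$, then $\|\xi_t\|_{L^2}\le L_b^\alpha\Delta$ for all $t$.
\item In general, for small $\tau$, we have $[\xi]\le C\|\delta\alpha\|_\tau$ and $\sup_t\E|\xi_t|^4\le C\tau\|\delta\alpha\|_\tau^2$.
\end{enumerate}
\end{theorem}

The first part is essentially \cite[Theorem III.3]{TM}. The second comes from a lemma that we use again in Section \ref{sec:bound}.

\begin{lemma}\label{le:forw}
Let $dU=f\,dt+V\,dW$, with $U_0=0$ and $\E\sup_t|U_t|^4<\infty$. Suppose that $\ip Uf\le c|U|^2+|U|u$ and $|V|\le K|U|+u$, where $0\le u\le K^2$. Then, for small $\tau$,
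\[
[U]\le C\|u\|_\tau,\qquad \sup_t\E|U_t|^4\le C\tau\|u\|_\tau^2.
\]
\end{lemma}
\begin{proof}
By \eqref{absorb}, the drift of $|U|^2$ is at most $(2c+C)|U|^2+Cu^2\le-\lambda|U|^2+Cu^2$. By \eqref{kernel}, $\sup_t\E|U_t|^2\le C\|u\|_\tau^2$, and therefore $\|V\|_\tau\le C\|u\|_\tau$. Applying the BDG inequality on each window gives $[U]^2\le C\|u\|_\tau^2+C[U]\|V\|_\tau$, which proves the first bound.

The drift of $|U|^4$ is at most $(4c+C)|U|^4+C|U|^2u^2\le-\lambda|U|^4+C|U|^2$. By \eqref{kernel} again, $\E|U_t|^4\le C\|U\|_\tau^2\le C\tau[U]^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:state}]
If $\sigma$ does not depend on $a$, the drift of $|\xi|^2$ is
\begin{equation}\label{xidrift}
2\ip{\xi}{\delta b}+|\delta\sigma|^2\le-2\mu|\xi|^2+2L_b^\alpha|\xi||\delta\alpha|.
\end{equation}
Take expectations and apply Lemma \ref{le:gron}. For the second part, apply Lemma \ref{le:forw} with $U=\xi$ and $u=K|\delta\alpha|$.
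\end{proof}

\section{Boundedness of the adjoint processes}\label{sec:bound}

From now on Assumption \ref{as:state} and the next two assumptions are in force. Lipschitz constants are uniform in $t$ and refer to the distance $|x-\bar x|+|a-\bar a|$.

\begin{assumption}\label{as:adj}\leavevmode
\begin{enumerate}
\item $|D_x\psi|\le M_\psi$ and $|D_x\varphi|\le M_\varphi$.
\item $D_x\psi$, $D_x\varphi$ and $D_xb$ (in operator norm) are Lipschitz, with constants $L_{D\psi}$, $L_{D\varphi}$ and $L_{Db}$.
\item For each $z$, the function $D_x\ip{z}{\sigma}$ is Lipschitz with constant $L_{D\sigma}|z|$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:case}
One of the following holds.
\begin{enumerate}
\item[(U)] $\sigma$ does not depend on $a$. In this case we set $P=Q=0$ and $L^\alpha_\sigma=0$.
\item[(C)] $|\sigma|\le M_\sigma$, and $b,\sigma,\varphi,\psi$ have second derivatives in $x$ that are Lipschitz in $(x,a)$ with constant $L_2$. In this case we fix $\kappa\ge0$ such that $D_x^2\psi\succeq-\kappa I_n$.
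\end{enumerate}
\end{assumption}

The setting of \cite{TM} is case (U) with $L_{D\sigma}=0$ and $\mu>0$.

The derivatives above are jointly continuous, being uniform limits of difference quotients. In particular, $B_t$ grows at most linearly in $X_t$. Differentiating the inequalities of Assumption \ref{as:state}, and passing to the adjoint operator for $\sigma$, gives
\begin{equation}\label{BS}
\ip{y}{B^\top y}\le c|y|^2,\qquad\Big|\sum_iS^{i\top}z^i\Big|\le L_\sigma^x|z|.
\end{equation}
So Theorem \ref{th:bsde} applies to \eqref{adj1} and, in case (C), to \eqref{adj2}. Young's inequality gives
\begin{equation}\label{mono0}
2\Big\langle y,B^\top y+\sum_iS^{i\top}z^i\Big\rangle\le-2\mu|y|^2+|z|^2.
\end{equation}
We also have $\ip{p}{\mathcal L(p,q)}\le(2c+C)|p|^2+C|p||q|$. Hence, by \eqref{absorb} and \eqref{BS}, for small $\tau$,
\begin{equation}\label{mono}
2\Big\langle y,B^\top y+\sum_iS^{i\top}z^i\Big\rangle\le-\lambda|y|^2+\tfrac12|z|^2,\qquad
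2\ip{p}{\mathcal L(p,q)}\le-\lambda|p|^2+\tfrac12|q|^2.
\end{equation}

\begin{theorem}\label{th:boundY}
For every control, $|Y_t|\le M_Y:=\max\{M_\psi,\ M_\psi e^{-\mu T}+M_\varphi m\}$. Moreover, $\|Z\|_{\mathbb H^2}$ is bounded uniformly in the control.
\end{theorem}
\begin{proof}
Fix $t$ and $F\in\mathcal F_t$ with $\mathbb P(F)>0$. By \eqref{mono0}, the function $f(r)=\E[|Y_{T-r}|^2\mid F]^{1/2}$ satisfies $(f^2)'\le-2\mu f^2+2M_\varphi f$ on $[0,T-t]$. Since $F$ is arbitrary, Lemma \ref{le:gron} gives
\[
|Y_t|\le M_\psi e^{-\mu(T-t)}+M_\varphi\int_0^{T-t}e^{-\mu s}ds.
\]
The right side is monotone in $t$, so it is at most $M_Y$. By \eqref{BS},
\begin{equation}\label{Ydrift}
2\ip{Y}{D_xH}\le2\mu^-M_Y^2+2M_\varphi M_Y+2L_\sigma^xM_Y|Z|.
\end{equation}
Together with $\E\int_0^T|Z|^2dt\le M_\psi^2+2\E\int_0^T\ip{Y}{D_xH}dt$, this bounds $Z$.
\end{proof}

Uniform BMO bounds for adjoint martingales appear in \cite{JX1,JL}. In case (C) we need more: the bounds must be small on every window, however long the horizon is.

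\begin{theorem}\label{th:boundC}
In case (C), for small $\tau$ and every control,
\[
|Y_t|\le M_\psi+C\sqrt\tau,\qquad-(\kappa+C\sqrt\tau)I_n\preceq P_t\preceq(L_{D\psi}+C\sqrt\tau)I_n,\qquad\|Z\|_*+\|Q\|_*\le C\sqrt\tau.
\]
\end{theorem}
\begin{proof}
Fix $t$ and $a_0\in A$. We compare with the noiseless system
\[
\tfrac{d}{ds}\hat X_s=b(s,\hat X_s,a_0),\qquad\hat X_t=X_t,\qquad s\in[t,T].
\]
Let $\hat B_s=D_xb(s,\hat X_s,a_0)$, and let $\Phi$ solve $\dot\Phi_s=-\Phi_s\hat B_s$ with $\Phi_T=I_n$. The operator norm of $\Phi_s$ is at most $e^{c(T-s)}\le e^{K\tau}$. Define
\[
\hat Y_s=\Phi_s^\top D_x\psi(\hat X_T),\qquad\hat P_s=\Phi_s^\top D_x^2\psi(\hat X_T)\Phi_s.
\]
These processes are $\mathcal F_t$-measurable. They solve $-d\hat Y=\hat B^\top\hat Yds$ and $-d\hat P=(\hat B^\top\hat P+\hat P\hat B)ds$, and they satisfy
\begin{equation}\label{hat}
|\hat Y_s|\le e^{K\tau}M_\psi,\qquad-\kappa e^{2K\tau}I_n\preceq\hat P_s\preceq L_{D\psi}e^{2K\tau}I_n.
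\end{equation}

Fix $F\in\mathcal F_t$ with $\mathbb P(F)>0$, and compute all norms on $[t,T]$ under $\mathbb P(\cdot\mid F)$. Under this measure $W-W_t$ is still a Brownian motion, so Lemmas \ref{le:back} and \ref{le:forw} hold with the same proofs and constants. Since $|\sigma|\le K$, Lemma \ref{le:forw} with $u=K^2$ gives $[X-\hat X]\le C\sqrt\tau$. The terminal values of $Y-\hat Y$ and $P-\hat P$ therefore have $L^2$ norm at most $C\sqrt\tau$. Also, $|B-\hat B|\le C(1+|X-\hat X|)$.

The pair $(Y-\hat Y,Z)$ has driver
\[
B^\top(Y-\hat Y)+\sum_iS^{i\top}Z^i+\big\{(B-\hat B)^\top\hat Y+D_x\varphi\big\}.
\]
By \eqref{mono}, Lemma \ref{le:back} applies with $\theta=1$ and $g=C(1+|X-\hat X|)$. It gives $[Y-\hat Y]+\|Z\|_\tau\le C\sqrt\tau$.

The pair $(P-\hat P,Q)$ has driver
\[
\mathcal L(P-\hat P,Q)+\Big\{(B-\hat B)^\top\hat P+\hat P(B-\hat B)+\sum_iS^{i\top}\hat PS^i+D_x^2H\Big\}.
\]
Since $M_Y\le C$, the term in braces is bounded by $g=C(1+|X-\hat X|+|Z|)$. The same lemma gives $[P-\hat P]+\|Q\|_\tau\le C\sqrt\tau$. As $F$ is arbitrary,
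\[
|Y_t-\hat Y_t|^2+|P_t-\hat P_t|^2+\E_t\int_t^{(t+\tau)\wedge T}(|Z|^2+|Q|^2)ds\le C\tau\quad\text{a.s.}
\]
The theorem follows from this and \eqref{hat}.
\end{proof}

\section{Stability of the adjoint processes}

Subtracting the first adjoint equations of $\alpha$ and $\bar\alpha$ gives
\begin{equation}\label{dY}
d\,\delta Y=-\Big[B^\top\delta Y+\sum_iS^{i\top}\delta Z^i+r\Big]dt+\delta Z\,dW,
\end{equation}
where $r=D_xH(t,\bar X,\bar Y,\bar Z,\bar\alpha)-D_xH(t,X,\bar Y,\bar Z,\alpha)$.

\subsection{Uncontrolled diffusion}
Put
\[
L_Y=L_{D\varphi}+M_YL_{Db},\qquad \Lambda=\sqrt{10+\big(36(L_\sigma^x)^2+10\mu^-\big)m}.
\]
In case (U),
\begin{equation}\label{rU}
|r|\le L_Y(|\xi|+|\delta\alpha|)+L_{D\sigma}|\xi||\bar Z|.
\end{equation}
The last term is absent in \cite{TM}, and $\bar Z$ need not be bounded. We estimate the product directly.

\begin{lemma}\label{le:xiZ}
In case (U), for every $t$,
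\[
\int_t^Te^{-\mu(s-t)}\E\big[|\xi_s|^2|\bar Z_s|^2\big]ds\le(\Lambda M_YL_b^\alpha\Delta)^2.
\]
\end{lemma}
\begin{proof}
Write $L=L_\sigma^x$, $\ell=L_b^\alpha\Delta$ and $G=M_Y^2-|\bar Y|^2\in[0,M_Y^2]$. By \eqref{Ydrift}, the drift of $G$ is at most
\[
-|\bar Z|^2+2LM_Y|\bar Z|+2M_\varphi M_Y+2\mu^-M_Y^2.
\]
The covariation of $G$ and $|\xi|^2$ has density $-4\ip{\bar Z^\top\bar Y}{\delta\sigma^\top\xi}\le4LM_Y|\bar Z||\xi|^2$. Using \eqref{xidrift}, the drift of the nonnegative process $e^{-\mu(s-t)}|\xi_s|^2G_s$ is therefore at most
\[
e^{-\mu(s-t)}\Big\{|\xi|^2\big(-|\bar Z|^2+6LM_Y|\bar Z|+2M_\varphi M_Y+5\mu^-M_Y^2\big)+2L_b^\alpha M_Y^2|\xi||\delta\alpha|\Big\}.
\]
Now $6LM_Y|\bar Z|\le\frac12|\bar Z|^2+18L^2M_Y^2$, and $\|\xi_s\|_{L^2}\le\ell$ by Theorem \ref{th:state}. We localize, take expectations and pass to the limit by monotone convergence:
\[
\tfrac12\int_t^Te^{-\mu(s-t)}\E\big[|\xi|^2|\bar Z|^2\big]ds\le M_Y^2\ell^2+m\ell^2\big(18L^2M_Y^2+2M_\varphi M_Y+5\mu^-M_Y^2\big)+2M_Y^2\ell^2.
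\]
Since $mM_\varphi\le M_Y$, the right side is at most $\frac12\Lambda^2M_Y^2\ell^2$.
\end{proof}

\begin{theorem}\label{th:stabU}
In case (U), for every $t$,
\[
\|\delta Y_t\|_{L^2}\le\Big(e^{\mu^-T}L_{D\psi}L_b^\alpha+L_Y+L_YL_b^\alpha m+L_{D\sigma}L_b^\alpha M_Y\Lambda\sqrt m\Big)\Delta.
\]
\end{theorem}
\begin{proof}
By \eqref{dY}, \eqref{mono0} and Lemma \ref{le:gron} in reversed time,
\[
\|\delta Y_t\|_{L^2}\le e^{-\mu(T-t)}L_{D\psi}\|\xi_T\|_{L^2}+\int_t^Te^{-\mu(s-t)}\|r_s\|_{L^2}ds.
\]
Insert \eqref{rU} and use Theorem \ref{th:state}. By the Cauchy--Schwarz inequality and Lemma \ref{le:xiZ}, the last term of \eqref{rU} contributes at most $L_{D\sigma}\sqrt m\,\Lambda M_YL_b^\alpha\Delta$.
\end{proof}

\subsection{Controlled diffusion}
Fix $a_0\in A$ and define
\[
\tilde\sigma(t,x,a)=\sigma(t,x,a)-\sigma(t,x,a_0),\qquad\zeta_t=Z_t-P_t\,\tilde\sigma(t,X_t,\alpha_t).
\]
The last estimate in the next theorem is the cancellation described in the introduction.

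\begin{theorem}\label{th:stabC}
In case (C), for small $\tau$,
\[
[\delta Y]+[\delta P]+\|\delta Z\|_\tau\le C\|\delta\alpha\|_\tau,\qquad\|\delta\zeta\|_\tau\le C\sqrt\tau\,\|\delta\alpha\|_\tau.
\]
\end{theorem}
\begin{proof}
Let $\Theta=1+|Z|+|\bar Z|+|Q|+|\bar Q|$. By Theorem \ref{th:boundC}, $\|\Theta\|_*\le C\sqrt\tau$, and $Y,\bar Y,P,\bar P$ are bounded by $C$. We apply Lemma \ref{le:back} three times with $\theta=\Theta$. Each time, \eqref{mono} controls the linear part of the driver and Theorem \ref{th:state} controls $\xi$.

\textbf{Step 1: the first adjoint.} In \eqref{dY} we have $|r|\le C\Theta(|\xi|+|\delta\alpha|)$, and $|\delta Y_T|\le C|\xi_T|$. Hence $[\delta Y]+\|\delta Z\|_\tau\le C\|\delta\alpha\|_\tau$.

\textbf{Step 2: the second adjoint.} The driver of $(\delta P,\delta Q)$ is
\[
\mathcal L(\delta P,\delta Q)+\big\{(\bar{\mathcal L}-\mathcal L)(\bar P,\bar Q)+\delta(D_x^2H)\big\}.
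\]
The term in braces is at most $C\Theta(|\xi|+|\delta\alpha|+|\delta Y|+|\delta Z|)$, and $|\delta P_T|\le C|\xi_T|$. With Step 1 we obtain $[\delta P]\le C\|\delta\alpha\|_\tau$.

\textbf{Step 3: the cancellation.} We subtract from $\delta Y$ its linear prediction $P\xi$. Substitutions of this kind are familiar from the decoupling of variational equations; see, for example, \cite{HJX}. Put
\[
R=\delta Y-P\xi,\qquad V^i=\delta Z^i-P\,\delta\sigma^i-Q^i\xi.
\]
Then $R\in\mathcal S^2$, and $V\in\mathbb H^2$ by Lemma \ref{le:prod}. Write the driver of \eqref{adj2} as $B^\top P+PB+F$, so that $|F|\le C\Theta$. It\^o's product rule and \eqref{dY} give $dR=-f\,dt+\sum_iV^idW^i$ with
\[
f=B^\top R+\Big\{P(\delta b-B\xi)+\sum_iS^{i\top}\delta Z^i+r-F\xi+\sum_iQ^i\delta\sigma^i\Big\}.
\]
The matrix $B$ is not bounded in terms of $K$, but in the braces it occurs only through $\delta b-B\xi$. Since $|\delta b-B\xi|\le C(|\xi|^2+|\delta\alpha|)$, the term in braces is at most $\Theta g$, where
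\[
g=C\big(|\xi|+|\xi|^2+|\delta\alpha|+|\delta Z|\big),\qquad\|g\|_\tau\le C\|\delta\alpha\|_\tau.
\]
The terminal value is a Taylor remainder:
\[
|R_T|=|D_x\psi(\bar X_T)-D_x\psi(X_T)-D_x^2\psi(X_T)\xi_T|\le C|\xi_T|^2.
\]
The fourth-moment bound of Theorem \ref{th:state} gives $\|R_T\|_{L^2}\le C\sqrt\tau\|\delta\alpha\|_\tau$. Lemma \ref{le:back} now yields $\|V\|_\tau\le C\sqrt\tau\|\delta\alpha\|_\tau$.

Finally, by the definitions of $\zeta$ and $V$,
\[
\delta\zeta^i=V^i+Q^i\xi+P\big(\sigma^i(t,\bar X,a_0)-\sigma^i(t,X,a_0)\big)-\delta P\,\tilde\sigma^i(t,\bar X,\bar\alpha).
\]
By Lemma \ref{le:prod}, $\|\delta\zeta\|_\tau\le\|V\|_\tau+C\|\Theta\|_*[\xi]+C\sqrt\tau[\delta P]\le C\sqrt\tau\|\delta\alpha\|_\tau$.
\end{proof}

\section{Contractivity of MSA}

Expanding the square in \eqref{peng}, as in \cite{Zhou} and \cite[Remark 3.6]{JX2}, leads to the reduced Hamiltonian
\[
\tilde H(t,x,y,\zeta,p,a)=\ip{y}{b}+\ip{\zeta}{\tilde\sigma}+\tfrac12\Tr(\tilde\sigma^\top p\,\tilde\sigma)+\varphi,
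\]
where $b,\tilde\sigma,\varphi$ are evaluated at $(t,x,a)$. The difference $\mathcal H_t^\alpha(a)-\tilde H(t,X_t,Y_t,\zeta_t,P_t,a)$ does not depend on $a$. In case (U), $\tilde H=\ip yb+\varphi$.

\subsection{The regularity of the minimizer}

\begin{assumption}\label{as:h}
On the following domain, $\tilde H$ has a unique minimizer $h$ in $A$, which satisfies the stated inequality for each $t$.
\begin{enumerate}
\item[(U)] The domain is $|y|\le M_Y$, and
\[
|h(t,x,y)-h(t,\bar x,\bar y)|\le L_h(|x-\bar x|+|y-\bar y|).
\]
\item[(C)] For some $\eta>0$, the domain is $|y|\le M_\psi+\eta$, $-(\kappa+\eta)I_n\preceq p\preceq(L_{D\psi}+\eta)I_n$, and
\[
|h(t,x,y,\zeta,p)-h(t,\bar x,\bar y,\bar\zeta,\bar p)|\le L_h\big((1+|\zeta|)|x-\bar x|+|y-\bar y|+|\zeta-\bar\zeta|+|p-\bar p|\big).
\]
\end{enumerate}
From now on $K$ also bounds $L_h$ and $1/\eta$.
\end{assumption}

The function $h$ is jointly continuous, as in \cite[Theorem VI.1]{TM}: along a convergent sequence of arguments, every cluster point of the minimizers minimizes the limiting function, and that minimizer is unique. By Theorems \ref{th:boundY} and \ref{th:boundC}, the adjoint processes stay in the domain of $h$, always in case (U) and for small $\tau$ in case (C). Thus
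\[
\MSA(\alpha)_t=h(t,X_t,Y_t,\zeta_t,P_t)
\]
defines a map from $\cA$ to itself.

\begin{remark}\label{re:suff}
Suppose that $A$ is convex, $b$ and $\sigma$ are affine in $a$, and $\varphi$ is $\gamma$-strongly convex in $a$. Then Assumption \ref{as:h} holds if $\gamma>0$ in case (U), and if
\begin{equation}\label{gamma}
\gamma>\kappa(L_\sigma^\alpha)^2
\end{equation}
in case (C). This condition places no limit on the positive curvature of $\psi$. For convex $\psi$, any $\gamma>0$ will do.

To prove this in case (C), choose $\eta$ with $\gamma'=\gamma-(\kappa+\eta)(L_\sigma^\alpha)^2>0$. Let $G,\bar G$ be the functions $a\mapsto\tilde H$ at two points of the domain with the same $t$, and let $h,\bar h$ be their minimizers. Both functions are $\gamma'$-strongly convex, so
\[
\gamma'|h-\bar h|^2\le(G-\bar G)(\bar h)-(G-\bar G)(h).
\]
The function $\tilde\sigma$ is bounded, and $b,\sigma,D_xb,D_x\sigma,D_x\varphi$ are Lipschitz in $a$. Hence $G-\bar G$ has Lipschitz constant at most $C((1+|\zeta|)|x-\bar x|+|y-\bar y|+|\zeta-\bar\zeta|+|p-\bar p|)$, and the claim follows. Case (U) is the same without $\zeta$ and $p$.
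\end{remark}

\subsection{The Lipschitz continuity of MSA}

\begin{theorem}\label{th:lip}
Let Assumptions \ref{as:state}, \ref{as:adj}, \ref{as:case} and \ref{as:h} hold, and let $\alpha,\bar\alpha\in\cA$.
\begin{enumerate}
\item In case (U), for all $\mu\in\R$ and $T>0$, we have $\|\MSA(\bar\alpha)-\MSA(\alpha)\|_{\cA}\le q\|\bar\alpha-\alpha\|_{\cA}$ with
\[
q=L_h\Big[\big(L_b^\alpha(1+e^{\mu^-T}L_{D\psi})+L_Y\big)m+L_YL_b^\alpha m^2+L_{D\sigma}L_b^\alpha M_Y\Lambda\,m^{3/2}\Big].
\]
\item In case (C), there are $C$ and $\tau_0>0$, depending only on $K$, such that for $\tau\le\tau_0$ we have $\|\MSA(\bar\alpha)-\MSA(\alpha)\|_\tau\le q\|\bar\alpha-\alpha\|_\tau$ with
\[
q=C\sqrt\tau.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In case (U), Theorems \ref{th:state} and \ref{th:stabU} give
\begin{equation}\label{smooth}
\|\MSA(\bar\alpha)-\MSA(\alpha)\|_{\cA}\le L_h\big(\|\xi\|_{\cA}+\|\delta Y\|_{\cA}\big)\le\frac qm\,\Delta,
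\end{equation}
and we conclude by \eqref{Delta}. In case (C), $|\zeta|\le|Z|+C$, so $\|1+|\zeta|\|_*\le C\sqrt\tau$ by Theorem \ref{th:boundC}. By Lemma \ref{le:prod},
\[
\|\MSA(\bar\alpha)-\MSA(\alpha)\|_\tau\le C\sqrt\tau\big([\xi]+[\delta Y]+[\delta P]\big)+L_h\|\delta\zeta\|_\tau.
\]
Theorems \ref{th:state} and \ref{th:stabC} complete the proof.
\end{proof}

For $L_{D\sigma}=0$ and $\mu>0$, the constant in the first part is the constant $L_{\mu,T}$ of \cite[Theorem VI.3]{TM}. Below, $\|\cdot\|$ means $\|\cdot\|_{\cA}$ in case (U) and $\|\cdot\|_\tau$ in case (C).

\begin{theorem}\label{th:contr}
Under the assumptions of Theorem \ref{th:lip}, there is $\tau_1>0$, depending only on $K$, such that $\MSA$ is a contraction of $(\cA,\|\cdot\|)$ with $q\le\frac12$ in each of the following situations:
\begin{enumerate}
\item $\mu\ge1/\tau_1$, for every horizon $T$;
\item $T\le\tau_1$, for every $\mu\ge-K$.
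\end{enumerate}
\end{theorem}
\begin{proof}
In both situations $\tau\le\tau_1$, which settles case (C). For $\tau\le1$ we have $e^{\mu^-T}\le e^K$ and $m\le e^K\tau$. Hence $M_Y,L_Y,\Lambda\le C$, and $q\le C\tau$ in case (U).
\end{proof}

\subsection{The convergence of MSA}

A fixed point satisfies only a necessary condition, and we have not assumed that an optimal control exists. To identify the fixed point, we show that nearly optimal controls have a small residual
\[
\Gamma(\alpha)=\E\int_0^T\Big(\mathcal H_t^\alpha(\alpha_t)-\min_{a\in A}\mathcal H_t^\alpha(a)\Big)dt.
\]
Such statements go back to Zhou \cite{Zhou}. The spike estimate \eqref{spike} below is a version of \cite[Proposition 3.1]{JX2}. We prove it because our drift is only one-sided Lipschitz and, in case (U), our data need not be twice differentiable. Note that $J^*=\inf_{\cA}J$ is finite, since the costs grow at most linearly.

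\begin{lemma}\label{le:res}
Let the assumptions of Theorem \ref{th:lip} hold, with $\tau\le\tau_0$ in case (C). There is a constant $C'$, depending on the problem, such that for all $\alpha\in\cA$ and all integers $N\ge1$,
\[
\Gamma(\alpha)\le N\big(J(\alpha)-J^*\big)+C'N^{-1/2}.
\]
\end{lemma}
\begin{proof}
Here $C'$ and the constants in $O(\cdot)$ are independent of $\alpha$, of $N$ and of the interval $I$ below. Put $\Theta=1+|Z|+|Q|$. By Section \ref{sec:bound}, $|Y|$, $|P|$ and $\|\Theta\|_{\mathbb H^2}$ are at most $C'$.

Divide $[0,T]$ into $N$ intervals of length $\varepsilon=T/N$, and let $I$ be one of them. Let $\beta=\MSA(\alpha)$, and let $\bar\alpha$ equal $\beta$ on $I$ and $\alpha$ elsewhere. Write $L=L_\sigma^\alpha$. The drift of $|\xi|^2$ is at most $C'(|\xi|^2+1_I|\xi|+L^21_I)$, and its quadratic variation has density at most $C'|\xi|^2(|\xi|^2+L^21_I)$. Cubing the running supremum and applying the BDG, Young and Gronwall inequalities, we get
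\begin{equation}\label{six}
\big\|\sup_t|\xi_t|\big\|_{L^6}\le C'\big(\varepsilon+L\sqrt\varepsilon\big).
\end{equation}

Abbreviate $H(t,x,Y_t,Z_t,a)$ to $H(x,a)$. It\^o's formula for $\ip Y\xi$ gives
\[
J(\bar\alpha)-J(\alpha)=\E\int_I\big[H(\bar X,\beta)-H(\bar X,\alpha)\big]dt+\mathcal R,
\]
where
\[
\mathcal R=\E\big[\psi(\bar X_T)-\psi(X_T)-\ip{Y_T}{\xi_T}\big]+\E\int_0^T\big[H(\bar X,\alpha)-H(X,\alpha)-\ip{D_xH(X,\alpha)}{\xi}\big]dt.
\]
The stochastic integrals here and below are martingales, by \eqref{six} and the BDG inequality. Since $|D_xH(x,\beta)-D_xH(x,\alpha)|\le C'\Theta$ for all $x$,
\[
H(\bar X,\beta)-H(\bar X,\alpha)=H(X,\beta)-H(X,\alpha)+O(\Theta|\xi|).
\]

In case (U), the two brackets in $\mathcal R$ are $O(|\xi_T|^2)$ and $O(\Theta|\xi|^2)$. As $L=0$, \eqref{six} gives $\mathcal R=O(\varepsilon^2)$.

In case (C), the second-order Taylor expansions have remainders $O(|\xi_T|^3)$ and $O(\Theta|\xi|^3)$. By \eqref{six} and It\^o's formula for $\ip{\xi}{P\xi}$,
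\[
2\mathcal R=\E\Big[\ip{\xi_T}{P_T\xi_T}+\int_0^T\ip{\xi}{D_x^2H\,\xi}dt\Big]+O(\varepsilon^{3/2})=\E\int_0^Te_t\,dt+O(\varepsilon^{3/2}),
\]
where
\[
e_t=2\ip{P\xi}{\delta b-B\xi}+\sum_i\Big(\ip{\delta\sigma^i}{P\delta\sigma^i}-\ip{S^i\xi}{PS^i\xi}+2\ip{Q^i\xi}{\delta\sigma^i-S^i\xi}\Big).
\]
Both $\delta b-B\xi$ and $\delta\sigma^i-S^i\xi$ are $O(|\xi|^2+1_I)$, and $\delta\sigma=1_I\Sigma_t(\beta_t)+O(|\xi|)$. Considering $t\in I$ and $t\notin I$ separately, we find
\[
e_t=1_I\Tr\big(\Sigma_t(\beta_t)^\top P_t\Sigma_t(\beta_t)\big)+O\big(\Theta|\xi|^3+1_I\Theta|\xi|\big).
\]

In both cases, \eqref{six} and the Cauchy--Schwarz inequality now give
\begin{equation}\label{spike}
J^*-J(\alpha)\le J(\bar\alpha)-J(\alpha)\le\E\int_I\big[\mathcal H_t^\alpha(\beta_t)-\mathcal H_t^\alpha(\alpha_t)\big]dt+C'\varepsilon^{3/2}+C'\varepsilon\Big(\E\int_I\Theta^2dt\Big)^{1/2}.
\end{equation}
Sum over the $N$ intervals. The error terms add up to at most $C'(N\varepsilon^{3/2}+\varepsilon\sqrt N)\le C'N^{-1/2}$.
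\end{proof}

\begin{theorem}\label{th:conv}
Let the assumptions of Theorem \ref{th:lip} hold, with $\tau\le\tau_0$ in case (C), and suppose that $q<1$. Then there is a unique optimal control $\alpha^*\in\cA$, and it is the only control that satisfies the SMP. For every $\alpha^0\in\cA$, the iterates of MSA satisfy
\[
\|\alpha^j-\alpha^*\|\le q^j\|\alpha^0-\alpha^*\|\le\frac{q^j}{1-q}\|\alpha^1-\alpha^0\|.
\]
Moreover, every minimizing sequence of $J$ converges to $\alpha^*$ in $\mathbb H^2$.
\end{theorem}
\begin{proof}
The space $(\cA,\|\cdot\|)$ is complete. Banach's theorem gives a unique fixed point $\alpha^*$, the stated bounds, and
\begin{equation}\label{post}
\|\alpha-\alpha^*\|\le(1-q)^{-1}\|\MSA(\alpha)-\alpha\|\qquad\text{for all }\alpha\in\cA.
\end{equation}

Let $(u^l)$ be a minimizing sequence and $v^l=\MSA(u^l)$. Letting first $l$ and then $N$ tend to infinity in Lemma \ref{le:res}, we obtain $\Gamma(u^l)\to0$. The arguments $(t,X,Y,\zeta,P)$ of $h$ along $u^l$ are bounded in $\mathbb H^2$, uniformly in $l$. Fix $\rho,\varepsilon>0$. On the compact set of pairs $(w,a)$ with $w$ in the domain of $h$, $|w|\le\rho$ and $|a-h(w)|\ge\varepsilon$, the continuous function $\tilde H(w,a)-\tilde H(w,h(w))$ is at least some $g_{\rho,\varepsilon}>0$. By Markov's inequality,
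\[
(dt\otimes\mathbb P)\big(|u^l-v^l|\ge\varepsilon\big)\le C'\rho^{-2}+\Gamma(u^l)/g_{\rho,\varepsilon}.
\]
So $u^l-v^l\to0$ in measure, and also in $\mathbb H^2$ because $A$ is bounded.

In case (C), \eqref{post} gives $u^l\to\alpha^*$ in $\mathbb H^2$. In case (U), \eqref{smooth} and \eqref{Delta} give $\|\MSA(v^l)-v^l\|_{\cA}\le C'\|v^l-u^l\|_{\mathbb H^2}\to0$. Then $v^l\to\alpha^*$ by \eqref{post}, and again $u^l\to\alpha^*$ in $\mathbb H^2$.

By Theorem \ref{th:state}, the states of $u^l$ converge in $L^2$, uniformly in $t$, to the state $X^*$ of $\alpha^*$. The costs are Lipschitz in $x$ and continuous in $a$, and $|\varphi(t,X_t^*,a)|\le C'(1+|X_t^*|)$. Dominated convergence gives $J(\alpha^*)=\lim_lJ(u^l)=J^*$. Finally, any optimal control forms a constant minimizing sequence, so it equals $\alpha^*$.
\end{proof}

\subsection{The sharpness of the result for controlled diffusion}\label{sec:sharp}

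In the following examples $d=1$, $x_0=0$, $a_0=0$, $\tau\le1$, and $b=-\mu x$ with $\mu\ge0$. We write $\Pi$ for the projection onto $[-1,1]$.

\begin{example}[The order $\sqrt\tau$ and the choice of norm]
Let $n=1$, $A=[-1,1]^2$, $\sigma=a_1$, $\varphi=\frac12|a|^2-a_2x$ and $\psi=0$. By Remark \ref{re:suff}, all assumptions of case (C) hold with an absolute constant $K$. Here
\[
P=0,\qquad Y_t=-\E_t\int_t^Te^{-\mu(s-t)}\alpha_{2,s}\,ds,\qquad\MSA(\alpha)=(\Pi(-Z),\Pi(X)),
\]
and the control $0$ is a fixed point. Let $\chi(t)=\int_t^Te^{-2\mu(s-t)}ds$. This function is decreasing, and $\tau/3\le\chi(0)\le\tau$.

Write $X^u$ for the state of the control $(u,0)$, and suppose that $|X^u|\le1$. Then $\MSA(u,0)=(0,X^u)$. The control $(0,X^u)$ has state $0$ and adjoint $Y=-\chi X^u$, $Z=-\chi u$, so its image is $(\chi u,0)$. Integration by parts gives
\[
|X_t^{\chi u}|=\Big|\chi(t)X_t^u-\int_0^t\chi'(s)e^{-\mu(t-s)}X_s^uds\Big|\le\chi(0)\le1,
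\]
so the computation can be repeated. Let $u$ equal $1$ until $|X^u|$ first reaches $1$, and $0$ afterwards. Starting from $\alpha^0=(u,0)$, we get $\alpha^{2j}=(\chi^ju,0)$ and
\[
\lim_{j\to\infty}\|\alpha^{2j}\|_\tau^{1/(2j)}=\sqrt{\chi(0)}\ge\sqrt{\tau/3}.
\]
Thus the order $\sqrt\tau$ is attained by the iterates themselves.

In the same problem, take $\alpha_t=(0,\sqrt\varepsilon\sin(W_\varepsilon/\sqrt\varepsilon)1_{t\ge\varepsilon})$. For $t<\varepsilon$,
\[
Z_t=-e^{-(1-t/\varepsilon)/2}\cos(W_t/\sqrt\varepsilon)\int_\varepsilon^Te^{-\mu(s-t)}ds.
\]
As $\varepsilon\to0$, $\|\alpha\|_{\cA}$ tends to zero and $\|\MSA(\alpha)\|_{\cA}$ does not. With a controlled diffusion, MSA therefore need not even be continuous for $\|\cdot\|_{\cA}$.
\end{example}

\begin{example}[The second adjoint is needed]
Let $n=1$, $A=[-1,1]$, $\sigma=a$ and $\varphi=a^2/2$. Let $\psi$ be smooth and convex, equal to $x^2$ on $[-1,1]$, with $\psi''$ compactly supported. Theorem \ref{th:conv} applies for small $\tau$. If the term in $P$ is dropped from \eqref{peng}, the update becomes $\alpha\mapsto\Pi(-Z)$.

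Let $u$ equal $1$ from time $T-\tau/4$ until $|X|$ first reaches $1$, and $0$ at all other times. For $\alpha=\pm u$ we have $|X|\le1$, so $Y_t=2e^{-2\mu(T-t)}X_t$ and $Z_t=2e^{-2\mu(T-t)}\alpha_t$. Since $2e^{-1/2}>1$, it follows that $\Pi(-Z)=-\alpha$. The first-order iteration thus alternates between $u$ and $-u$, however small $\tau$ is.
\end{example}

\begin{example}[The threshold in \eqref{gamma}]
Keep the dynamics of the previous example, so that $L_\sigma^\alpha=1$. Take $\varphi=\gamma a^2/2$ and $\psi=\kappa\cos x$, with $0<\gamma<\kappa$. Then $J(-\alpha)=J(\alpha)$, so a unique optimal control would have to be $0$. But
\[
J(1_{[T-\varepsilon,T]})=J(0)+\tfrac12(\gamma-\kappa)\varepsilon+o(\varepsilon)<J(0)
\]
for small $\varepsilon$. The conclusion of Theorem \ref{th:conv} therefore fails for every $\tau$.
\end{example}

\begin{example}[The bound on $\sigma$]
Let $n=2$, $\mu=0$, $A=[-1,1]$ and
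\[
\sigma=(T^{-1/2},a)^\top,\qquad\varphi=a^2/2,\qquad\psi(x)=\sqrt{\varepsilon^2+(x_1-2)^2+x_2^2}.
\]
The function $\psi$ is convex, and $h=\Pi(-\zeta_2/(1+p_{22}))$. For fixed $\varepsilon$, all constants of case (C) except $M_\sigma$ are independent of $T$.

For a constant control $s$ we have $P_t=\E_tD_x^2\psi(X_T)$ and $Z=P\sigma$. Hence
\[
\MSA(s)=\Pi\big(-T^{-1/2}P_{21}/(1+P_{22})\big),\qquad\MSA(0)=0.
\]
Put $G=W_T/\sqrt T$ and $\phi(x)=\partial_{22}\psi(x,0)=(\varepsilon^2+(x-2)^2)^{-1/2}$. As $s\to0$,
\[
-\frac{\MSA(s)_t}{s}\to v_t^\varepsilon:=\frac{\E_t[G\phi'(G)]}{1+\E_t\phi(G)}.
\]
As $\varepsilon\to0$, $\phi/(2\log(1/\varepsilon))$ tends to the Dirac mass at $2$ as a tempered distribution. Integrating by parts against the conditional Gaussian density of $G$, we obtain, for $t<T$,
\[
v_t^\varepsilon\to\frac{2(2-W_t/\sqrt T)}{1-t/T}-1.
\]
This limit has mean at least $3$. By Fatou's lemma we can fix $\varepsilon$ so that $T^{-1}\E\int_0^T|v_t^\varepsilon|^2dt\ge4$, and by Brownian scaling this quantity does not depend on $T$. Applying Fatou's lemma again as $s\to0$, we see that the Lipschitz constant of MSA for $\|\cdot\|_\tau$ is at least $2$ for every $T$. So the threshold $\tau_1$ of Theorem \ref{th:contr} must depend on $M_\sigma$ in case (C), although no bound on $\sigma$ is needed in case (U).
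\end{example}

\end{document}
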